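# How Fast Can a Min-Max Stackelberg Game Drift? Near-Tight Tracking Bounds for Lipschitz Convex-Concave Games

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret learners can follow the equilibrium of a slowly changing convex-concave min-max game, with an error that does not depend on the dimension. We show that this fails when the first player's strategy constrains the second player's. We study online min-max Stackelberg games that are Lipschitz (not necessarily smooth) and convex-concave, with convex value functions, bounded KKT multipliers, and a well-rounded outer strategy set in $\mathbb R^n$. The objective and constraints change by at most a known amount $d$ per round, and both players learn from first-order feedback. Over sufficiently long polynomial horizons, and up to logarithmic factors, we prove three results. First, the equilibrium can be tracked with vanishing error exactly when $d\ll n^{-3/2}$. Second, for $d\ge n^{-9/2}$, the optimal asymmetric regret is $\min\{1,n^{1/4}d^{1/6}\}$. Third, in that range the same expression is the optimal tracking error when the constraints are affine in the first player's strategy. The lower bound holds for all randomized dynamics, even when the constraints are linear and the value function never changes. The upper bounds need no oracle for best responses or multipliers.

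## 1 Introduction

A **min-max Stackelberg game** [2] is a problem of the form
$$\min_{x\in X}\ \max_{y\in Y:\ g(x,y)\ge 0} f(x,y).$$
The outer player's choice $x$ determines both the payoffs and the options of the inner player. Such dependent strategy sets arise in markets [2], in reach-avoid problems [4], and in attacks on networks [5]. The outer player seeks to minimize the **value function** $V(x)=\max_{y\in Y:\,g(x,y)\ge0}f(x,y)$.

Goktas, Zhao, and Greenwald [1] studied no-regret learning in these games. When both players learn, their dynamics rely on an oracle for the optimal KKT multipliers. They also asked whether learning is *robust*, i.e., whether it keeps up with a game that changes over time. They proved tracking bounds for smooth, strongly convex games with independent strategy sets. For dependent strategy sets they gave experimental evidence and left the theory open.

In this paper, we answer the robustness question for Lipschitz convex-concave games with convex value functions, when both players learn and no oracle is available. Let $d$ bound the change in $f$ and $g$ per round, and let $n$ be the dimension of $x$. With independent strategy sets, the tracking error vanishes with $d$, uniformly in $n$. With dependent strategy sets, there is a threshold at $d\approx n^{-3/2}$. Above it, every dynamic can be kept a constant away from equilibrium for superpolynomially many rounds, *even though the outer player's equilibrium strategy never moves*.

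The exponents come from two effects. An inner player who learns for $N$ rounds incurs error $N^{-1/2}$ from regret and $Nd$ from drift, and so reaches accuracy $\eta=d^{1/3}$. With dependent strategy sets, an error of $\eta$ can conceal the slope of $V$ throughout a thin slab, and in high dimension a thin slab contains nearly every strategy. This amplifies $\eta$ to $(\eta\sqrt n)^{1/2}=n^{1/4}d^{1/6}$.

Under Assumption 2.1, and for horizons that are long enough but polynomial in $n$, our results are the following.

- Every dynamic has worst-case tracking error and asymmetric regret $\tilde\Omega(\min\{1,\,n^{1/4}d^{1/6},\,nd^{1/3}\})$, even with fixed linear constraints and a fixed value function (Theorem 4.4).
- If the constraints are affine in $x$, a perturbed gradient dynamic has tracking error $\tilde O(n^{1/4}d^{1/6}+d^{1/9})$. This is optimal up to logarithms for $n^{-9/2}\le d\le n^{-3/2}$ (Theorem 4.1).
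- For general constraints, the same dynamic with regularized multipliers has tracking error $\tilde O((n^{3/2}d)^{1/15})$. The critical drift for the whole class is therefore $\tilde\Theta(n^{-3/2})$ (Theorem 4.2).
- For general constraints, asymmetric regret $O(n^{1/4}d^{1/6})$ is attainable (Theorem 4.3).

The upper bounds do not depend on the inner player's dimension or on the number of constraints. The games in the lower bound are neither smooth nor strongly concave, so they do not exclude better guarantees under those hypotheses.

**Related Work.** Static min-max Stackelberg games have been studied with multiplier oracles [1–3] and, under smoothness, with nested stochastic gradient methods [4]. Without a convex value function they are NP-hard, even with linear constraints [5]. Tracking has been analyzed for time-varying zero-sum games and variational inequalities [7–10], all without dependent strategy sets, and for Fisher markets [11]. We measure drift in the sup norm and restart learners periodically, following Besbes, Gur, and Zeevi [6].

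The closest work in technique is that of Risteski and Li [12]. They showed that a Lipschitz convex function on the ball, whose *values* are corrupted by $\eta$, can be efficiently minimized to accuracy $\varepsilon$ exactly when $\eta\lesssim\max\{\varepsilon^2/\sqrt n,\varepsilon/n\}$, up to logarithms. Our rate is their threshold at $\eta=d^{1/3}$, but neither tracking bound follows from theirs. Our lower bound must hold under *exact* values and gradients of a convex-concave game. Our upper bound cannot afford the many evaluations that value-based methods need, because the equilibrium moves in the meantime.

We use a simple form of the wall function of Bubeck et al. [13], a moving version of the hard function of Nemirovski and Yudin [14], an approximate form of Milgrom and Segal's envelope argument for saddle points [15], and randomized smoothing [16, 17]. The rank-one telescoping in Theorem 4.1 is a standard device in online ridge regression.

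## 2 Mathematical Preliminaries

**Notation.** Vector norms are Euclidean and matrix norms are operator norms. We write $B_n$ for the unit ball of $\mathbb R^n$ and $\Pi_X$ for projection onto $X$. For $\Sigma\succ0$, let $\|e\|_{\Sigma^{-1}}=(e^\top\Sigma^{-1}e)^{1/2}$. The positive and negative parts of $\xi$ are $\xi^+$ and $\xi^-$.

**Game Definitions.** An **online min-max Stackelberg game** is a sequence $(X,Y,f_t,g_t)_{t=1}^T$, fixed before play, with $X\subset\mathbb R^n$, $Y\subset\mathbb R^m$, and $g_t:X\times Y\to\mathbb R^K$. Its value functions are $V_t$, and its Lagrangians are $L_t(x,y,\lambda)=f_t(x,y)+\langle\lambda,g_t(x,y)\rangle$. It has **drift** $d\in(0,1]$ if, for all $t$,
$$|f_{t+1}-f_t|+\|g_{t+1}-g_t\|\le d\quad\text{on }X\times Y.$$

In round $t$, the players choose $(x_t,y_t)\in X\times Y$, which need not be feasible. They then observe the values and partial sub- and supergradients of $f_t$ and $g_t$ at that point. The reported gradients are fixed measurable functions of $(t,x,y)$. A **dynamic** is any rule, possibly randomized and centralized, for choosing plays from past observations. Its **tracking error** and **asymmetric regret** [1] are
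$$\mathrm{Err}_T=\frac1T\sum_t\Big(V_t(x_t)-\min_XV_t\Big),\qquad \mathrm{Reg}_T=\max_{x\in X}\frac1T\sum_t\big(V_t(x_t)-V_t(x)\big).$$
The constraints are **affine in $x$** if $g_t(x,y)=A_tx+\tilde g_t(y)$, with $A_t$ as the reported Jacobian.

**Assumptions.** Throughout, $G\ge1$ is a constant, and the dynamics may use $G$ and $d$.

**Assumption 2.1.** For all $t$:

1. $X$ and $Y$ are compact and convex, with $B_n\subseteq X\subseteq GB_n$ and $Y\subseteq GB_m$.
2. $f_t$ and each component of $g_t$ are convex in $x$ and concave in $y$. Both $f_t$ and $g_t$ are $G$-Lipschitz. Their values, and their reported gradients and Jacobians, have norm at most $G$.
3. For every $x\in X$, the inner problem is feasible, and some $\lambda\ge0$ with $\|\lambda\|\le G$ satisfies $\max_{y\in Y}L_t(x,y,\lambda)=V_t(x)$.
4. $V_t$ is convex.

Part 3 bounds the multipliers whose existence Slater's condition guarantees. We assume Part 4 directly, as in [4]. In [1] it is derived from joint convexity of $(\lambda,x)\mapsto\lambda g(x,y)$ for each constraint, but that condition excludes dependence on $x$. Indeed, applying it to $(0,x)$ and $(1/\theta,x')$ gives $g((1-\theta)x+\theta x',y)\le g(x',y)$, and we may let $\theta\to0$.

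We write $C$ for constants that depend only on $G$ and may change between occurrences. Let $\Lambda=\{\lambda\ge0:\|\lambda\|\le G+1\}$. Then $V_t(x)=\min_\Lambda\max_YL_t(x,\cdot,\cdot)$. Hence $V_t$ is $C$-Lipschitz and $|V_{t+1}-V_t|\le Cd$.

**Online Convex Optimization.** We use the standard guarantee for projected online gradient descent (OGD).

**Theorem 2.2 ([18]).** Consider any $N$ convex losses with subgradients of norm at most $B$, on a closed convex set of diameter $D$. OGD with step size $\alpha$ has average regret at most $D^2/(2\alpha N)+\alpha B^2/2$.

## 3 No-Regret Learning Dynamics

Our dynamics proceed in **episodes** of $N=\lceil d^{-2/3}\rceil$ rounds, during which the outer player's strategy is held fixed. Set $\eta=d^{1/3}$. All proofs are in Appendix A.

### 3.1 The Inner Player

The inner player learns a strategy and multipliers simultaneously, by running OGD on the Lagrangian.

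> **Algorithm 1: Episode**
>
> **Inputs:** $a\in X$ and $\mu\in[0,1]$.
>
> 1. Start from a fixed point of $Y\times\Lambda$.
> 2. In each of the next $N$ rounds, play $(a,y_t)$ and set
> $$y_{t+1}=\Pi_Y\big(y_t+N^{-1/2}\nabla_yL_t(a,y_t,\lambda_t)\big),\qquad \lambda_{t+1}=\Pi_\Lambda\big(\lambda_t-N^{-1/2}(g_t(a,y_t)+\mu\lambda_t)\big).$$
>
> **Output:** the averages $\bar y,\bar\lambda,p,J,\hat V$ of $y_t$, $\lambda_t$, $\nabla_xf_t(a,y_t)$, $\nabla_xg_t(a,y_t)$, $L_t(a,y_t,\lambda_t)$, respectively, and $q=p+J^\top\bar\lambda$.

For a given episode, the outputs are deterministic functions of $a$, written $p(a)$, $q(a)$, and so on. Let $f,g,L,V$ be the functions of any one round of the episode, and define
$$L^\mu=L+\tfrac\mu2\|\lambda\|^2,\qquad W(a,\lambda)=\max_{y\in Y}L^\mu(a,y,\lambda),\qquad \Phi(a)=\min_{\lambda\in\Lambda}W(a,\lambda).$$
Note that $0\le\Phi-V\le C\mu$.

**Lemma 3.1.** Under Assumption 2.1, for all $a,b\in X$:

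1. $W(a,\bar\lambda(a))\le\Phi(a)+C\eta$.
2. Each of $\|g(a,\bar y(a))^-\|$, $|f(a,\bar y(a))-V(a)|$, and $|\hat V(a)-V(a)|$ is at most $C(\eta+\mu)$.
3. $\Phi(b)-\Phi(a)\le\langle p(b)+J(b)^\top\bar\lambda(a),\,b-a\rangle+C\eta$.

By Part 2, the inner player's average strategy in every episode is a nearly feasible, nearly best response. A small tracking error therefore means that these average profiles are, on average, approximate Stackelberg equilibria.

With independent strategy sets we have $J=0$, and Part 3 with $\mu=0$ says that $q(b)$ is a $C\eta$-subgradient of $V$. OGD on these vectors, restarted every $M$ episodes, has tracking error $O(M^{-1/2}+M\eta)$. For the best $M$ this is $O(d^{1/9})$, in every dimension.

With dependent strategy sets, Part 3 pairs the gradients at $b$ with the multipliers at a *different* point $a$. This mismatch matters.

**Example 3.2.** Let $X=[-1,1]$, $Y=[-2,1]$, $f(x,y)=x^++y$, and $g(x,y)=(-y,\,x-y)$. Then $V(x)=x$. For every $x\in[-\eta,0)$, the multiplier $\lambda=(1,0)$ is $\eta$-optimal, yet $\nabla_xL(x,y,\lambda)=0$. An arbitrarily small error by the inner player can thus conceal the entire slope of $V$.

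### 3.2 The Outer Player

The outer player runs OGD on a center $c_k$ and plays random perturbations of it. Given a target $\varepsilon$, set
$$M=\lceil\varepsilon^{-2}\rceil,\qquad\rho=5G\varepsilon\ln(1/\varepsilon),\qquad X'=(1-2\rho)X.$$
We require $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le 1/3$ depends only on $G$ and ensures $\rho\le1/4$.

> **Algorithm 2: Perturbed Lagrangian Gradient Descent Ascent**
>
> **Inputs:** $\varepsilon$ and $\mu$.
>
> Repeat the following **phase**. Set $c_1=0$, and for $k=1,\dots,M$:
>
> 1. Set $\Sigma_k=\frac{\varepsilon^2}{n}I+\varepsilon^2c_kc_k^\top+\varepsilon^4\sum_{j<k}p_jp_j^\top$.
> 2. Draw $a_k\sim\mathcal N(c_k,\Sigma_k)$, and run an episode at $\Pi_X(a_k)$ to obtain $p_k$ and $q_k$.
> 3. Set $c_{k+1}=\Pi_{X'}(c_k-\varepsilon q_k)$.

For the analysis, extend the outputs of an episode to $\mathbb R^n$ by composing with $\Pi_X$. Extend $V$ to a convex $C$-Lipschitz function on $\mathbb R^n$, and let $V_\Sigma(c)=\mathbb E_{a\sim\mathcal N(c,\Sigma)}V(a)$.

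**Lemma 3.3.** Suppose that Assumption 2.1 holds, the constraints are affine in $x$, and $\mu=0$. Let $c\in X'$, let $\Sigma\succ0$ satisfy $\operatorname{tr}\Sigma\le3G^2\varepsilon^2$, and let $a\sim\mathcal N(c,\Sigma)$. For every $e$ with $\|e\|\le G$, every positive $\ell\ge\|e\|_{\Sigma^{-1}}$, and every $\theta\in(0,1]$,
$$\big|\langle\nabla V_\Sigma(c)-\mathbb Eq(a),e\rangle\big|\le\frac{C\eta\ell}{\theta}+2\theta\sqrt{\mathbb E\langle p(a),e\rangle^2}+C\varepsilon .$$

The lemma explains our choice of covariance. Controlling the bias requires more noise in the directions where $p$ is large. Since $p$ is bounded, there are few such directions, and Algorithm 2 finds them by perturbing along its own past gradients.

## 4 Robustness Analysis

### 4.1 Upper Bounds

In the next three theorems, the game satisfies Assumption 2.1 and has drift $d$.

**Theorem 4.1.** Suppose that the constraints are affine in $x$, and that $\varepsilon=\max\{n^{1/4}d^{1/6},d^{1/9}\}\le\varepsilon_0$. For all $T\ge4/d$, Algorithm 2 with $\mu=0$ satisfies $\mathbb E\,\mathrm{Err}_T\le C\varepsilon\ln(1/\varepsilon)$.

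For general constraints, the Jacobian varies with the play. We then regularize the multipliers, so that they are close at nearby points.

**Theorem 4.2.** Suppose that $\varepsilon=(n^{3/2}d)^{1/15}\le\varepsilon_0$. For all $T\ge4/d$, Algorithm 2 with $\mu=\varepsilon^2/\sqrt n$ satisfies $\mathbb E\,\mathrm{Err}_T\le C\varepsilon\ln(1/\varepsilon)$.

Against a fixed comparator, the outer player has time to average out a noisy estimate. It can then feed $\hat V$ to the bandit method of [16].

**Theorem 4.3.** Suppose that $\varepsilon=n^{1/4}d^{1/6}\le1/2$. There is a dynamic with $\mathbb E\,\mathrm{Reg}_T\le C\varepsilon$ for all $T\ge nd^{-4/3}$.

### 4.2 A Lower Bound for All Dynamics

**Theorem 4.4.** Let $n\ge250\ln^2(32T)$ and $\gamma=\sqrt{2\ln(32T)/n}$. For every $d\in(0,1]$, there is a distribution over online games with the following properties.

1. Each game has drift $d$, and satisfies Slater's condition and Assumption 2.1 with $G=30$.
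2. All the games have the same $2n$ time-invariant linear constraints, and $m=O(n+d^{-2/3})$.
3. In each game, $V_t=V$ does not depend on $t$.
4. For every dynamic, with probability at least $3/4$, all rounds $t\le T$ satisfy
$$V(x_t)-\min_XV\ge\tfrac1{200}\min\{1,\ d^{1/6}\gamma^{-1/2},\ d^{1/3}\gamma^{-2}\}.$$

In the construction, $V$ decreases along a random direction $w$. The inner player's payoff contains a minimum of two terms. The first is an auxiliary maximization problem and typically says nothing about $w$. The second reveals $w$, but typically becomes the smaller term only once the auxiliary problem is solved accurately. The drift keeps replacing that problem before anyone can solve it.

Consider now the minimax expected performance over games that satisfy Assumption 2.1 with a fixed $G\ge30$, have drift $d$ and outer dimension $n$, and have arbitrary $m$ and $K$.

**Corollary 4.5.** Let $n\ge250\ln^2(32T)$.

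1. If $d\ge n^{-9/2}$ and $T\ge4/d$, the minimax tracking error over games with constraints affine in $x$ is within a factor $C\ln(32T)$ of $\min\{1,n^{1/4}d^{1/6}\}$.
2. If $d\ge n^{-9/2}$ and $T\ge nd^{-4/3}$, the same holds for the minimax asymmetric regret over all games in the class.
3. If $T\ge4/d$, the minimax tracking error over all games in the class tends to zero as $n^{3/2}d\to0$. It is at least $3/800$ when $d\ge(2\ln(32T)/n)^{3/2}$.

## 5 Conclusion

Dependent strategy sets make robust learning depend on the dimension. Under Assumption 2.1, the tolerable drift is $\tilde\Theta(n^{-3/2})$. For $n^{-9/2}\le d\le n^{-3/2}$, the optimal asymmetric regret is $\tilde\Theta(n^{1/4}d^{1/6})$, and so is the optimal tracking error when the constraints are affine in $x$. The lower bound also shows that the movement of the outer player's equilibrium strategy does not measure the difficulty of tracking, since in our hard games that strategy is constant.

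We have not determined the optimal rate for $d<n^{-9/2}$, or the exact tracking exponent for constraints that are not affine in $x$. It also remains to be seen whether smoothness removes the dependence on the dimension.

## A Omitted Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** Write $\operatorname{avg}$ for the average over the episode, and let $\omega=\operatorname{avg}L_t^\mu(a,y_t,\lambda_t)$. By Theorem 2.2, both learners have average regret at most $C/\sqrt N\le C\eta$. Moreover, $|L_t-L|\le CNd\le C\eta$. Using convexity in $\lambda$ on the left, we obtain
$$W(a,\bar\lambda)-C\eta\ \le\ \omega\ \le\ \min_{\lambda\in\Lambda}\operatorname{avg}L^\mu(a,y_t,\lambda)+C\eta. \tag{1}$$
The minimum on the right is at most $\Phi(a)$, and $\Phi(a)\le W(a,\bar\lambda)$. Hence $W(a,\bar\lambda)$, $\omega$, and that minimum are all within $C\eta$ of $\Phi(a)$. This proves Part 1 and the claim about $\hat V$.

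Let $\zeta=\|g(a,\bar y)^-\|$. By concavity in $y$,
$$f(a,\bar y)-(G+1)\zeta=\min_{\lambda\in\Lambda}L(a,\bar y,\lambda)\ge V(a)-C(\eta+\mu).$$
The multiplier in Assumption 2.1 gives $f(a,\bar y)-G\zeta\le V(a)$. Together these inequalities give $\zeta\le C(\eta+\mu)$, and then the rest of Part 2.

For Part 3, let $y_t$ be the iterates of the episode run at $b$, and let $\lambda=\bar\lambda(a)$. By (1) at $b$ and convexity in $x$,
$$\Phi(b)-C\eta\le\operatorname{avg}L_t^\mu(b,y_t,\lambda)\le\operatorname{avg}L_t^\mu(a,y_t,\lambda)+\langle p(b)+J(b)^\top\lambda,b-a\rangle.$$
The last average is at most $W(a,\lambda)+C\eta\le\Phi(a)+C\eta$. ∎

We record a fact for later use. For $a\sim\mathcal N(c,\Sigma)$, Gaussian concentration gives $\Pr[\|a-c\|>(1+u)\sqrt{\operatorname{tr}\Sigma}]\le\exp(-u^2/2)$. Also, $X$ is convex and contains $B_n$. Thus, if $\operatorname{tr}\Sigma\le3G^2\varepsilon^2$,
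$$\Pr[\|a-c\|>\rho]\le\varepsilon\qquad\text{and}\qquad X'+2\rho B_n\subseteq X. \tag{2}$$

**Proof of Lemma 3.3.** Let $h=\theta/\ell$ and $b=a+he$. Then $h\|e\|\le\|\Sigma\|^{1/2}\le\rho$. By (2), both $a$ and $b$ lie in $X$ with probability at least $1-\varepsilon$. Since $J$ does not depend on the play, Lemma 3.1(3) gives, on that event,
$$V(b)-V(a)\le h\langle q(a)+p(b)-p(a),e\rangle+C\eta.$$
Off that event, the inequality holds after adding $Ch$. Taking expectations and using the convexity of $V_\Sigma$, we find
$$\langle\nabla V_\Sigma(c),e\rangle\le\frac{V_\Sigma(c+he)-V_\Sigma(c)}h\le\langle\mathbb Eq(a),e\rangle+\mathbb E\langle p(b)-p(a),e\rangle+\frac{C\eta}h+C\varepsilon.$$
Let $Z$ be the ratio of the densities of $\mathcal N(c+he,\Sigma)$ and $\mathcal N(c,\Sigma)$, evaluated at $a$. Then $\mathbb E(Z-1)^2=\exp(h^2\|e\|_{\Sigma^{-1}}^2)-1\le4\theta^2$. By Cauchy–Schwarz,
$$\mathbb E\langle p(b)-p(a),e\rangle=\mathbb E[(Z-1)\langle p(a),e\rangle]\le2\theta\sqrt{\mathbb E\langle p(a),e\rangle^2}.$$
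Applying the same argument to $-e$ completes the proof. ∎

### A.2 Proofs of the Upper Bounds

**A common reduction.** In both Theorems 4.1 and 4.2 we have $\eta\le\varepsilon^3$, so a phase lasts $MN\le4/d\le T$ rounds. An unfinished last phase can be completed by repeating the last game, and this only adds nonnegative errors. It therefore suffices, at the cost of a factor of two, to bound the expected average error in one phase.

Let $V^k$ be the value function at the start of episode $k$, and let $\mathbb E_k$ condition on the earlier episodes. Let $x^*\in X'$ be $(1-2\rho)$ times a minimizer of $V^1$ over $X$.

The value functions within the phase differ by at most $CMNd\le C\eta/\varepsilon^2\le C\varepsilon$ on $X$. Also $\operatorname{tr}\Sigma_k\le3G^2\varepsilon^2$, so $\mathbb E_k\|a_k-c_k\|\le C\varepsilon$ and $|V^k_{\Sigma_k}-V^k|\le C\varepsilon$. The expected error in each round of episode $k$ is thus at most
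$$\mathbb E\big[V^k_{\Sigma_k}(c_k)-V^k_{\Sigma_k}(x^*)\big]+C\rho.$$
By Theorem 2.2, $\frac1M\sum_k\langle q_k,c_k-x^*\rangle\le C\varepsilon$ on every sample path. It remains to show that $\frac1M\sum_k\mathbb E\Delta_k\le C\varepsilon\ln(1/\varepsilon)$, where
$$\Delta_k=V^k_{\Sigma_k}(c_k)-V^k_{\Sigma_k}(x^*)-\langle\mathbb E_kq_k,c_k-x^*\rangle.$$

**Proof of Theorem 4.1.** Here $\eta\le\varepsilon^3$ and $\eta\le\varepsilon^2/\sqrt n$. Let $\delta_k=\nabla V^k_{\Sigma_k}(c_k)-\mathbb E_kq_k$. By convexity, $\Delta_k\le\langle\delta_k,c_k-x^*\rangle$.

Since $\Sigma_k\succeq\varepsilon^2c_kc_k^\top$, we have $\|c_k\|_{\Sigma_k^{-1}}\le1/\varepsilon$. Lemma 3.3 with $\ell=1/\varepsilon$ and $\theta=\varepsilon$ gives $|\langle\delta_k,c_k\rangle|\le C\varepsilon$.

To handle $x^*$, we split it across scales. Let $\Gamma_k=\sum_{j<k}p_jp_j^\top$ and $i^*=\lceil\log_2(1/\varepsilon)\rceil$. Define
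$$R_{k,-1}=0,\qquad R_{k,i}=(I+4^{-i}\Gamma_k)^{-1}\quad(0\le i\le i^*),\qquad R_{k,i^*+1}=I.$$
For $0\le i\le i^*+1$, set $e_{k,i}=(R_{k,i}-R_{k,i-1})x^*$. These vectors sum to $x^*$, have norm at most $G$, and are determined before episode $k$.

For $0\le i\le i^*$, the Sherman–Morrison formula gives
$$x^{*\top}(R_{k,i}-R_{k+1,i})x^*=\frac{4^{-i}\langle p_k,R_{k,i}x^*\rangle^2}{1+4^{-i}p_k^\top R_{k,i}p_k}.$$
The denominator is at most $1+G^2$, and the left side telescopes over $k$. Hence $\frac1M\sum_k\langle p_k,R_{k,i}x^*\rangle^2\le C4^i\varepsilon^2$. This bound is trivial for $i=-1$ and $i=i^*+1$. Consequently,
$$\frac1M\sum_k\langle p_k,e_{k,i}\rangle^2\le C4^i\varepsilon^2\qquad(0\le i\le i^*+1). \tag{3}$$

Next we use $\Sigma_k\succeq\frac{\varepsilon^2}nI+\varepsilon^4\Gamma_k$. For $i=0$, this gives $\|e_{k,0}\|_{\Sigma_k^{-1}}\le\ell_0:=G\sqrt n/\varepsilon$. For $i\ge1$, consider an eigenspace of $\Gamma_k$ with eigenvalue $s$. On it, $R_{k,i}-R_{k,i-1}$ acts as a nonnegative scalar that is at most
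$$1-(1+4^{1-i}s)^{-1}\le\sqrt{4^{1-i}s}.$$
Therefore $\|e_{k,i}\|_{\Sigma_k^{-1}}\le\ell_i:=2^{1-i}G/\varepsilon^2$.

Apply Lemma 3.3 to $e_{k,i}$ with $\ell=\ell_i$ and $\theta=2^{-i}$. Our two bounds on $\eta$ give $\eta\ell_i2^i\le2G\varepsilon$ for every $i$. So
$$|\langle\delta_k,e_{k,i}\rangle|\le C\varepsilon+2^{1-i}\sqrt{\mathbb E_k\langle p_k,e_{k,i}\rangle^2}.$$
By (3) and Jensen's inequality, the expected average of the right side over $k$ is at most $C\varepsilon$. Summing over the $i^*+2$ scales proves the theorem. ∎

**Proof of Theorem 4.2.** Here $\eta=\varepsilon^5/\sqrt n$. Put $h=\varepsilon^2\mu$, so that $\eta=\varepsilon h$. Fix $k$, condition on the past, and drop the index $k$. Let $e=c-x^*$, let $b\sim\mathcal N(c,\Sigma)$ be the point drawn by the algorithm, and let $a=b-he$.

Both $c$ and $c-he$ lie in $X'$. By (2), $a,b\in X$ with probability at least $1-\varepsilon$. Consider that event. The functions $W(\cdot,\lambda)$ and $\Phi$ are $C$-Lipschitz. By Lemma 3.1(1), both $\bar\lambda(a)$ and $\bar\lambda(b)$ therefore minimize $W(a,\cdot)$ to within $Ch$. Since $W(a,\cdot)$ is $\mu$-strongly convex,
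$$\|\bar\lambda(a)-\bar\lambda(b)\|\le C\sqrt{h/\mu}=C\varepsilon.$$
Lemma 3.1(3) now yields
$$\Phi(b)-\Phi(a)\le h\langle q(b),e\rangle+Ch\varepsilon. \tag{4}$$

Extend $\Phi$ to $\mathbb R^n$ as $V+D$, where $D=(\Phi-V)\circ\Pi_X$. The function $D$ is $C$-Lipschitz and takes values in $[0,C\mu]$. Off the event above, (4) holds after adding $Ch$.

The total variation distance between the laws of $a$ and $b$ is at most $h\|e\|_{\Sigma^{-1}}\le Ch\sqrt n/\varepsilon$. Hence $|\mathbb ED(b)-\mathbb ED(a)|\le Ch\varepsilon$. By convexity and the expectation of (4),
$$h\big(V_\Sigma(c)-V_\Sigma(x^*)\big)\le V_\Sigma(c)-V_\Sigma(c-he)\le h\langle\mathbb Eq(b),e\rangle+Ch\varepsilon.$$
Thus $\Delta_k\le C\varepsilon$. ∎

**Proof of Theorem 4.3.** There are $M'=\lfloor T/N\rfloor\ge n^2/(4\varepsilon^4)$ complete episodes. Start from $c_1=0$. In episode $k$, draw $u_k$ uniformly from the unit sphere, and run Algorithm 1 at $c_k+\varepsilon u_k$ with $\mu=0$. Update $c_k$ by OGD on $(1-\varepsilon)X$, with step size $\varepsilon^3/n^2$ and gradient estimate $\hat q_k=(n/\varepsilon)\hat V_ku_k$.

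Fix $x\in(1-\varepsilon)X$. Since $\|\hat q_k\|\le Cn/\varepsilon$, Theorem 2.2 gives $\frac1{M'}\sum_k\langle\hat q_k,c_k-x\rangle\le C\varepsilon$.

Let $\tilde V^k(c)$ be the mean of $V^k$ over $c+\varepsilon B_n$. By the divergence theorem [16], $\nabla\tilde V^k(c)=(n/\varepsilon)\mathbb E[V^k(c+\varepsilon u)u]$. We also have $\mathbb E|\langle u,e\rangle|\le\|e\|/\sqrt n$ for every $e$. Lemma 3.1(2) then gives
$$\tilde V^k(c_k)-\tilde V^k(x)\le\langle\mathbb E_k\hat q_k,c_k-x\rangle+C\eta\sqrt n/\varepsilon,$$
and the last term equals $C\varepsilon$. Smoothing, perturbing the plays, shrinking the comparator, the drift within an episode, and the unfinished last episode each contribute at most $C\varepsilon$ more. ∎

### A.3 Proof of the Lower Bound

**Proof of Theorem 4.4.** The hypothesis gives $\gamma\le1/20$. We choose parameters as follows.

- If $d\ge10^6\gamma^9$, let $\beta=1$ and $\varepsilon=\min\{1/20,\ d^{1/6}\gamma^{-1/2}/10\}$.
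- Otherwise, let $\varepsilon=\gamma$ and $\beta=d^{1/3}/(100\gamma^3)$.

In both cases $\gamma\le\varepsilon\le1/20$, $\beta\le1$, and $(10\varepsilon)^6(\beta\gamma)^3\le d$. It suffices to prove a gap of $\beta\varepsilon/2$. Set
$$r=2\varepsilon,\quad\kappa=6\varepsilon^2\gamma,\quad H=5\beta\kappa,\quad\nu=\lfloor1/(3H^2)\rfloor,\quad\tau=\lfloor\nu/8\rfloor.$$
Since $1/(3H^2)\ge59/\gamma^2\ge7000\ln(32T)$, we have
$$\nu\ge16\ln(8T),\qquad4/H^2\le24\nu,\qquad H/\tau\le30H^3\le d. \tag{5}$$
Either $\varepsilon=1/20$ and $\beta=1$, or $30H^3=0.81\,d$. Hence $\nu=O(n+d^{-2/3})$.

*Step 1: the hidden direction.* Draw $w$ uniformly from the unit sphere, and write $s=\langle w,x\rangle$. Call $x$ **typical** if $x=0$ or $|s|<\gamma\|x\|$. Let
$$\psi(x)=\max\{\langle v,x\rangle:\ \|v\|\le1,\ \langle v,w\rangle\le\gamma\}.$$
This function is convex, nonnegative, and 1-Lipschitz. It satisfies $\psi(w)=\gamma$, and $\psi(x)=\|x\|$ whenever $s\le\gamma\|x\|$.

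Define convex functions $\phi$ on $\mathbb R$ and $\chi$ on $\mathbb R_+$ by
$$\phi(0)=\chi(0)=0,\qquad\phi'(a)=\min\{a^+/r,1\},\qquad\chi'(a)=\min\{2a/r,6\}.$$
On $B_n$, define
$$\begin{aligned}
U&=-\varepsilon s+\phi(\psi-r+\varepsilon s), & U_0&=\phi(\psi-r),\\
P_0&=\chi(\psi)+\varepsilon^2\|x\|^2/r, & P&=P_0+\varepsilon\max\{\gamma\|x\|,-s\},\\
Q_1&=P_0-U_0+\varepsilon\gamma\|x\|, & Q_2&=P-U.
\end{aligned}$$
All six functions are 8-Lipschitz, and $U$ and $P$ are convex.

We claim that $Q_1$ and $Q_2$ are convex too. For $a\ge0$ and $|b|\le r$, let
$$\Theta(a,b)=\chi(a)+b^2/r-\phi(a-r+b).$$
This function is continuously differentiable and piecewise quadratic. Where $0<a-r+b<r$, we have $a<3r$, and its Hessian is $\frac1r\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)\succeq0$. On the other pieces, the $\phi$ term is affine. So $\Theta$ is convex. It is also nondecreasing in $a$, because $\phi'(a-r+b)\le\min\{a/r,1\}\le\chi'(a)$. The claim follows from the identities
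$$P_0-U=\Theta(\psi,\varepsilon s)+\tfrac{\varepsilon^2}r(\|x\|^2-s^2)+\varepsilon s,\qquad P_0-U_0=\Theta(\psi,0)+\tfrac{\varepsilon^2}r\|x\|^2.$$

Next we show that
$$Q_1-Q_2\le\kappa\ \text{ on }B_n,\qquad|Q_1-Q_2|=|U-U_0|\le\kappa\ \text{ at typical points}. \tag{6}$$
By definition, $Q_1-Q_2=U-U_0-\varepsilon(-s-\gamma\|x\|)^+$. Since $0\le\phi'\le1$, the difference $U-U_0$ lies between $0$ and $-\varepsilon s$. It vanishes when $\psi\ge3r$, because $\phi$ has slope one on $[r,\infty)$.

At a typical point, $\psi=\|x\|$. So either $U=U_0$, or $\|x\|<3r$ and $|U-U_0|\le3r\varepsilon\gamma=\kappa$. This proves the second claim in (6).

For the first claim, if $s\ge0$ then $Q_1-Q_2\le0$. If $s<0$, then $\psi=\|x\|$. In that case, either $\|x\|\ge3r$ and $Q_1-Q_2\le0$, or
$$Q_1-Q_2\le\varepsilon|s|-\varepsilon(|s|-\gamma\|x\|)^+\le\varepsilon\gamma\|x\|\le\kappa.$$

*Step 2: the drifting auxiliary problem.* Let $S_1,S_2,\dots$ be independent uniform $\nu$-element subsets of $\{1,\dots,48\nu\}$, independent of $w$. Epoch $i$ consists of the rounds $(i-1)\tau<t\le i\tau$.

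Let $\omega_i(t)$ equal $1$ on $[(i-1)\tau,i\tau]$, vanish outside $((i-2)\tau,(i+1)\tau)$, and interpolate linearly in between. For $z\in B_{48\nu}$, define the concave function
$$F_t(z)=\min\Big\{\min_j(z_j+H),\ \ \min_i\min_{j\in S_i}\big(z_j+H(1-\omega_i(t))\big)\Big\}.$$
By (5), $|F_{t+1}-F_t|\le H/\tau\le d$.

In each round, at most three sets have positive weight. Let $z_t^*$ equal $H$ on their union and zero elsewhere. Then $\|z_t^*\|\le1$ and $F_t(z_t^*)\ge H$.

*Step 3: the game.* Let $X=B_n$ and $Y=B_n\times B_n\times B_{48\nu}$, and write $y=(u,v,z)$. Define
$$f_t(x,y)=\beta P(x)+\min\big\{F_t(z)-\beta Q_1(u),\ \beta(4\kappa-Q_2(u))\big\}-8\|v\|,$$
$$g(x,y)=(v-u+x,\ v+u-x).$$
This game is convex-concave and has drift $d$. The choice $u=x$, $v=\mathbf 1/\sqrt n$ is strictly feasible.

The feedback uses minimum-norm subgradients of $P,Q_1,Q_2,\|\cdot\|$, and uses the first branch of the minimum in case of a tie. For $F_t$, it uses the coordinate vector of the least index that occurs in a minimizing term. Parts 1 and 2 of Assumption 2.1 hold with $G=30$.

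We claim that $V_t=\beta(4\kappa+U)$. By (6), the feasible response $(x,0,z_t^*)$ attains this value. Conversely, let $\xi$ be a subgradient of $\beta Q_2$ at $x$ with $\|\xi\|\le8$, and let $\lambda=(\xi^-,\xi^+)$. For every $y\in Y$,
$$L_t(x,y,\lambda)\le\beta P(x)+4\beta\kappa-\beta Q_2(u)+\langle\xi,u-x\rangle+\langle\xi^++\xi^-,v\rangle-8\|v\|\le\beta(4\kappa+U(x)).$$
This proves the claim, along with Parts 3 and 4 of Assumption 2.1.

Since $\gamma\le\varepsilon$, we have $U(w)=-\varepsilon$. At typical points, $U\ge U_0-\kappa\ge-\kappa$. Every typical strategy therefore has gap at least $\beta(\varepsilon-\kappa)\ge\beta\varepsilon/2$.

*Step 4: a decoy game.* Obtain $P^\circ$ and $Q_1^\circ$ from $P$ and $Q_1$ by replacing $\psi$ with $\|x\|$, and $\max\{\gamma\|x\|,-s\}$ with $\gamma\|x\|$. These functions are convex, by the argument of Step 1, and do not depend on $w$.

They agree with $P$ and $Q_1$ near every nonzero typical point. At the origin, all four functions attain their minimum value of zero. So their values and minimum-norm subgradients agree at all typical points.

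Run the dynamic, with the same random seed, on the decoy objective
$$f_t^\circ(x,y)=\beta P^\circ(x)+F_t(z)-\beta Q_1^\circ(u)-8\|v\|.$$
Let $\mathcal E$ be the event that, in every round $t\le T$ of this run, $x_t$ and $u_t$ are typical and $F_t(z_t)\le H/2$. On $\mathcal E$, (6) gives
$$F_t(z_t)-\beta Q_1(u_t)\le\beta(3.5\kappa-Q_2(u_t))<\beta(4\kappa-Q_2(u_t)).$$
The true game then returns the same feedback as the decoy, so by induction the two runs coincide. It remains to show that $\Pr[\mathcal E]\ge3/4$.

*Step 5: the probability of $\mathcal E$.* The decoy run is independent of $w$. For a fixed $x\ne0$, the spherical cap bound [19] gives
$$\Pr[|\langle w,x\rangle|\ge\gamma\|x\|]\le2\exp(-n\gamma^2/2)=1/(16T).$$
So some $x_t$ or $u_t$ is atypical with probability at most $1/8$.

Now fix an epoch $i$. Condition on the random seed and on all sets other than $S_i$. Up to the end of epoch $i$, the feedback depends on $S_i$ in at most $2\tau$ rounds. In each of those rounds, scan the coordinates in increasing order of $z_{t,j}$, breaking ties by index. Uncover whether each belongs to $S_i$, and stop at the first member.

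The scan determines that round's feedback, and it uncovers at most one new member of $S_i$. The next coordinate to be uncovered always depends only on what has already been uncovered. Hence the successive new membership indicators are distributed as draws without replacement. After the last scan, uncover the remaining coordinates in index order.

Suppose that $F_t(z_t)>H/2$ in some round of epoch $i$. Since $\omega_i(t)=1$, every $j\in S_i$ has $z_{t,j}>H/2$. That round's scan must then pass all coordinates with $z_{t,j}\le H/2$. Since $\|z_t\|\le1$, there are at least $48\nu-4/H^2\ge24\nu$ of them. So the first $24\nu$ uncovered coordinates contain at most $2\tau\le\nu/4$ members of $S_i$.

This count is hypergeometric with mean $\nu/2$. Chernoff's bound, which remains valid without replacement [20], shows that the event has probability at most $\exp(-\nu/16)\le1/(8T)$. A union bound over at most $T$ epochs gives $\Pr[\mathcal E]\ge3/4$. ∎

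**Proof of Corollary 4.5.** In Theorem 4.4 the value function is constant in time, so $\mathrm{Reg}_T=\mathrm{Err}_T\ge0$. For each dynamic, some game therefore has expected error and regret at least $3/4$ times the stated gap.

If $d\ge n^{-9/2}$, then $d^{1/9}\le n^{1/4}d^{1/6}\le nd^{1/3}$. Parts 1 and 2 now follow from Theorems 4.1 and 4.3, using the trivial bound $2G$ when $\varepsilon$ is too large for those theorems. Part 3 follows from Theorem 4.2, and from Theorem 4.4 with $d\ge\gamma^3$. ∎
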